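# On Learning Multiplicity Automata from Arbitrarily Long Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known polynomial time algorithms for learning Multiplicity Automata (MA) over an infinite field ask more queries as the counterexamples get longer. We ask whether this dependence is necessary, and show that it is not. Over any field, an MA of size $s$ with alphabet $\Sigma$ is learnable in polynomial time from $s+1$ equivalence queries and an expected $O(|\Sigma|s^5)$ membership queries, however long the counterexamples are.

We also give a deterministic polynomial time algorithm whose number of queries is polynomial in $s$ and $|\Sigma|$ alone. Finally, we prove that in characteristic zero every algorithm with such a guarantee must ask exponentially long membership queries.

## 1 Introduction

Multiplicity Automata over any field are learnable in polynomial time from membership and equivalence queries [14, 4, 3]. For a target of size $s$, the algorithm of Beimel et al. [3] asks $s+1$ equivalence queries and $O((|\Sigma|+\log m)s^2)$ membership queries, where $m$ is the length of the longest counterexample. The term $\log m$ pays for a binary search in the counterexample, an idea of Rivest and Schapire [16]. Bisht, Bshouty and Mazzawi [5] put this algorithm in matrix form and proved that $\Omega(|\Sigma|s^2)$ queries are necessary.

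These bounds look close. However, $m$ is chosen by the teacher and is not bounded by any function of the target. The bounds therefore leave a basic question open: *is the query complexity of MA polynomial in $s$ and $|\Sigma|$ at all?*

For a finite class, such as MA of size $s$ over a finite field, the halving algorithm [11] removes the dependence on $m$ if arbitrary hypotheses are allowed. Chase and Freitag [6] removed it for DFA with DFA hypotheses. These arguments need a finite mistake bound, and MA over the rationals have none (see Section 5). Later algebraic algorithms, such as [12], still pay for the size of the counterexamples. Over an infinite field, the only earlier bound free of $m$ that we know is $|\Sigma|^{O(s)}$, obtained by querying all strings shorter than $2s$.

Our results are as follows.

1. **Polynomial Query Complexity:** Over any field, $s+1$ equivalence queries and an expected $O(|\Sigma|s^5)$ membership queries suffice. The algorithm runs in polynomial time, is always correct, and is not told $s$.
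2. **Deterministic Learning:** The random choices can be removed. The time remains polynomial, and the number of membership queries becomes $O(|\Sigma|^3s^{12})$.
3. **Query Length:** In characteristic zero, membership queries of total length $2^{s/2-2}$ do not suffice to keep the number of equivalence queries bounded.

The first bound improves on [3, 5] once $\log m$ exceeds the order of $|\Sigma|s^3$, and the algorithm also meets their bound for every $m$. We do not know whether $O(|\Sigma|s^2)$ queries always suffice.

The main idea is to reproduce the error in a new string instead of locating it in the counterexample. A few queries either improve the hypothesis or show that the error lies in a loop of the hypothesis that loses no rank. Such loops can be concatenated without erasing the error. The learner concatenates many random loops from a test set and runs the binary search on the result. The number of pieces in this search does not depend on $m$.

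Two of our tools adapt classical ideas. Lemma 1 is a quantitative relative of the test sets in Ehrenfeucht's conjecture [1, 7]. Lemma 2 is a variant of Jacob's factorization of long matrix products [9], proved by the exterior power method found in [15].

## 2 Preliminaries

### 2.1 Concept Classes

Throughout, $\mathcal F$ is a field, $\Sigma$ is an alphabet of $k$ letters, $\varepsilon$ is the empty string, and logarithms are binary. For square matrices $(A_\sigma)_{\sigma\in\Sigma}$ and a string $w=w_1\cdots w_t$, we write $A_w=A_{w_1}\cdots A_{w_t}$ and $A_\varepsilon=I$.

An *MA of size $s$* is a function $f(w)=\beta A_w\gamma$, where the $A_\sigma$ are $s\times s$ matrices, $\beta$ is a row vector and $\gamma$ is a column vector over $\mathcal F$. Tensor products show that the pointwise product of MA of sizes $s$ and $s'$ is an MA of size $ss'$.

### 2.2 Properties of MA

We begin with a standard fact.

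**Fact 1.** *Let the letters act linearly on a space of dimension $d$, and let $v$ be a vector. The images of $v$ under the strings shorter than $d$ span its images under all strings.*

*Proof.* The span of the images under strings of length at most $j$ grows strictly with $j$ until it is invariant under all letters. ∎

The next lemma finds, inside the support of a large known MA, a test set that serves all small unknown MA at once. Put
$$R(S)=2^{6kS^3}.$$

**Lemma 1.** *Given an MA $d$ of size at most $2^S$, one can compute in time $R(S)^{O(1)}$ a set $T$ of at most $R(S)$ strings with the following properties.*

1. *Every $g\in T$ satisfies $d(g)\ne0$ and $|g|<8^S$.*
2. *For all matrices $(C_\sigma)$ of order at most $S$ and every string $z$ with $d(z)\neq0$, the matrix $C_z$ lies in the span of $\{C_g: g\in T\}$.*

*Proof.* Write $d(w)=\alpha D_w\eta$, where we may assume $\alpha\neq0$. Let $(G_\sigma)$ be $S\times S$ matrices whose entries are $kS^2$ distinct indeterminates, and let
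$$\Psi(w)=\alpha D_w\otimes G_w .$$
Start with $T_0=\{\varepsilon\}$. Choose $T_{j+1}\subseteq T_j\Sigma$ so that its images under $\Psi$ form a basis of the $\mathcal F$-span of $\Psi(T_j\Sigma)$. Since $\Psi(w\sigma)=\Psi(w)(D_\sigma\otimes G_\sigma)$, induction shows that $\Psi(T_j)$ spans $\Psi(\Sigma^j)$.

Let $T'$ be the union of the $T_j$ for $j<8^S$, and let $T=\{g\in T':d(g)\ne0\}$. The entries of $\Psi(w)$ are homogeneous of degree $|w|$, so the images of all members of $T'$ are linearly independent. There are at most $(8^S)^{kS^2}$ monomials of degree less than $8^S$. Hence
$$|T'|\le 2^SS^2\,(8^S)^{kS^2}\le R(S),$$
and Gaussian elimination computes $T'$ in the stated time.

Now fix $(C_\sigma)$, padded with zeros to order $S$. The tensors $\alpha D_w\otimes C_w$ lie in a space of dimension at most $2^SS^2\le8^S$. By Fact 1 they are spanned by those with $|w|<8^S$. Substituting $C_\sigma$ for $G_\sigma$ shows that they are spanned by those with $w\in T'$. Thus
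$$\alpha D_z\otimes C_z=\sum_{g\in T'}\lambda_g\,\alpha D_g\otimes C_g$$
for some $\lambda_g\in\mathcal F$. Applying $\eta$ to the first factor gives $d(z)C_z=\sum_{g\in T}\lambda_gd(g)C_g$. ∎

For the rest of this subsection, fix $\ell\times\ell$ matrices $(B_\sigma)$ and define the *rank* of a string by $\operatorname{rk}(w)=\operatorname{rank}B_w$. If $\operatorname{rk}(u)=r$, write $B_u=Q_uP_u$, where $Q_u$ is $\ell\times r$ and $P_u$ is $r\times\ell$. For strings $u,v$ of rank $r$ and any string $g$,
$$\operatorname{rk}(ugv)=r\iff\det(P_uB_gQ_v)\ne0. \tag{1}$$
The empty determinant is $1$.

By the Cauchy–Binet formula, the determinant in (1), as a function of $g$, is an MA of size $\binom{\ell}{r}\le2^\ell$. Its initial vector, transition matrices and final vector consist of the $r\times r$ minors of $P_u$, $B_\sigma$ and $Q_v$, respectively.

Call a nonempty string *$r$-minimal* if it has rank $r$ and all its nonempty proper prefixes have larger rank.

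**Lemma 2.** *A nonempty string $w$ of rank $r$ can be cut, in polynomial time, into at most $2^{\ell+2}$ pieces, each of one of the following kinds:*

1. *a string of rank greater than $r$;*
2. *an $r$-minimal string;*
3. *a string $pzq$ of rank $r$, where $p$ and $q$ are $r$-minimal and $\operatorname{rk}(qp)=r$.*

*Proof.* Every substring of $w$ has rank at least $r$. By repeatedly removing the shortest nonempty prefix of rank $r$, write $w=c_1\cdots c_tc$. Here each $c_i$ is $r$-minimal, and $c$ is empty or of the first kind. Every string $c_i\cdots c_j$ has rank exactly $r$.

Group $c_1,\dots,c_t$ into pieces from left to right. A piece that starts with $c_i$ ends with $c_j$, where $j>i$ is the largest index with $\operatorname{rk}(c_jc_i)=r$. If there is no such index, the piece is $c_i$ alone. These pieces are of the third and second kinds.

Suppose that there are $a$ such pieces, and that piece $b$ runs from $c_{i_b}$ to $c_{j_b}$. Consider the matrix indexed by the even numbers $b,b'\in\{2,\dots,a\}$ with entries
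$$\det\big(P_{c_{j_{b'-1}}}\,Q_{c_{i_b}}\big).$$
For $b'=b$ the two strings are adjacent in $w$, so the entry is nonzero by (1). For $b'>b$ we have $j_{b'-1}>j_b$, so the entry is zero by the choice of $j_b$. The matrix therefore has rank $\lfloor a/2\rfloor$. By Cauchy–Binet its rank is at most $2^\ell$. Hence $a+1\le2^{\ell+2}$. ∎

### 2.3 The Learning Model

We use Angluin's exact learning model [2]. A *membership query* on $w$ returns the value $f(w)$ of the target. An *equivalence query* on a hypothesis $h$ either confirms that $h\equiv f$ or returns a *counterexample* $w$ with $h(w)\ne f(w)$, together with $f(w)$. The teacher may choose any counterexample.

As usual, *polynomial time* means polynomial in $s$, $k$ and $m$, with field operations at unit cost. Each query counts once, whatever its length.

## 3 The Algorithm and Its Analysis

This section proves our main result.

**Theorem 1.** *Over any field, an MA of size $s$ is learnable in polynomial time from at most $s+1$ equivalence queries and an expected*
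$$O(|\Sigma|s^5)$$
*membership queries. The algorithm is always correct, does not know $s$, and uses MA of size at most $s$ as hypotheses. On every run it also asks $O((|\Sigma|+\log m)s^2)$ membership queries.*

### 3.1 The Learning Algorithm

The hypotheses are those of [3, 5]. Only the treatment of counterexamples is new.

At stage $\ell=0,1,\dots$ the learner holds strings $x_1,\dots,x_\ell$ and $y_1,\dots,y_\ell$. Define
$$H(w)=[f(x_iwy_j)]_{i,j},\qquad \operatorname{row}(x)=(f(xy_j))_j,\qquad \operatorname{col}(y)=(f(x_iy))_i^T .$$
The matrix $N=H(\varepsilon)$ is kept non-singular. Put $M(w)=H(w)N^{-1}$ and $B_\sigma=M(\sigma)$. The hypothesis is
$$h(w)=\operatorname{row}(\varepsilon)\,N^{-1}B_w\operatorname{col}(\varepsilon),$$
which is $0$ when $\ell=0$. Ranks of strings always refer to these matrices $B_\sigma$, so computing them requires no further queries.

A pair $(x,y)$ is an *extension* if
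$$f(xy)\ne\operatorname{row}(x)\,N^{-1}\operatorname{col}(y). \tag{2}$$
As soon as the learner finds an extension, it sets $x_{\ell+1}=x$ and $y_{\ell+1}=y$ and begins the next stage.

A string $w$ is *correct* if $M(w)=B_w$, and *faulty* otherwise. This can be decided with $\ell^2$ membership queries. Strings of length at most one are correct. A *witness* for a faulty string $w$ is a pair $(i,j)$ with $f(x_iwy_j)\ne(B_wN)_{i,j}$.

A *frame* is a triple $(p,z,q)$ such that $p$ and $q$ are correct, $pzq$ is faulty, and
$$\operatorname{rk}(p)=\operatorname{rk}(q)=\operatorname{rk}(pzq)=\operatorname{rk}(qp).$$

Given a frame and a power of two $S\ge\ell$, let $T$ be the set that Lemma 1 gives for $d(g)=\det(P_pB_gQ_q)$. Since $d(z)\ne0$, this set is nonempty. The strings $pgq$ with $g\in T$ are called *blocks*. Put $n=4S^4R(S)$.

In a *trial*, the learner chooses $g_1,\dots,g_n\in T$ and $t\in\{1,\dots,n\}$ independently and uniformly, and forms
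$$W=(pg_1q)(pg_2q)\cdots(pg_nq).$$
Let $W[g]$ denote this string with $g_t$ replaced by $g$. The trial *succeeds* if $W$ is faulty or $W[z]$ is correct. Deciding this takes $2\ell^2$ membership queries.

In each stage the learner asks an equivalence query on $h$, and stops if $h\equiv f$. On a counterexample $w$ it performs the following steps until it has an extension.

1. Find a witness that $w$ is faulty (Fact 3). If $|w|\le R(\ell)$, run a binary search over the letters of $w$ (Fact 4).
2. Find a frame (Lemma 3).
3. For each power of two $S\ge\ell$, in increasing order:
   - (a) If $|w|\le R(S)$, run a binary search over the letters of $w$.
   - (b) Otherwise compute $T$ and make $20S^2$ trials. Turn the first successful trial, if there is one, into an extension (Lemma 4).

### 3.2 Correctness of the Algorithm

The first three facts restate the arguments of [3, 5, 16] in the form that we need.

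**Fact 2.** *An extension keeps $N$ non-singular, and $\ell\le s$ at all times. If $M(uv)\neq M(u)M(v)$, then $(x_iu,\,vy_j)$ is an extension for some $i,j$.*

*Proof.* The determinant of the enlarged matrix is $\det N$ times the difference of the two sides of (2).

Write $f(w)=\beta A_w\gamma$ with matrices of order $s$. Let $K$ have rows $\beta A_{x_i}$ and let $L$ have columns $A_{y_j}\gamma$. Then
$$H(w)=KA_wL. \tag{3}$$
In particular, $N=KL$ has rank at most $s$.

Finally, $M(uv)\ne M(u)M(v)$ means that $H(uv)\ne H(u)N^{-1}H(v)$. An entry $(i,j)$ in which these matrices differ gives (2) for $(x_iu,vy_j)$. ∎

**Fact 3.** *Given a counterexample $w$, at most $2\ell$ membership queries yield an extension or a witness that $w$ is faulty.*

*Proof.* Query $\operatorname{col}(w)$. If $(\varepsilon,w)$ is not an extension, then $f(w)=\operatorname{row}(\varepsilon)N^{-1}\operatorname{col}(w)$. Since $f(w)\ne h(w)$, the vectors $\operatorname{col}(w)$ and $B_w\operatorname{col}(\varepsilon)$ differ in some entry $i$.

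Query $\operatorname{row}(x_iw)$, which is row $i$ of $H(w)$. If $(x_iw,\varepsilon)$ is not an extension, then $f(x_iw)$ equals entry $i$ of $M(w)\operatorname{col}(\varepsilon)$. So $M(w)$ and $B_w$ differ in row $i$, and this gives a witness. ∎

**Fact 4.** *Given a faulty string with a witness, cut into $t$ pieces, at most $2\ell\lceil\log t\rceil$ membership queries yield an extension or a faulty piece with a witness. If all pieces are correct, they yield an extension.*

*Proof.* Let $(i,j)$ be the witness. Write the string as $uv$, with at most $\lceil t/2\rceil$ pieces in each part. Query row $i$ of $H(u)$ and column $j$ of $H(v)$, and compare them with row $i$ of $B_uN$ and column $j$ of $B_vN$. A difference gives a witness for $u$ or for $v$, and we continue with that part. Otherwise
$$\operatorname{row}(x_iu)\,N^{-1}\operatorname{col}(vy_j)=(B_{uv}N)_{i,j}\ne f(x_iuvy_j),$$
so $(x_iu,vy_j)$ is an extension. ∎

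We can now carry out Step 2.

**Lemma 3.** *Given a faulty string $w$ with a witness, $O(\ell^3)$ membership queries yield an extension or a frame $(p,z,q)$ such that $pzq$ is a substring of $w$.*

*Proof.* Let $r=\operatorname{rk}(w)$. We show that $O(\ell^2)$ queries yield an extension, a frame, or a faulty substring of larger rank with a witness. The last outcome can occur at most $\ell$ times.

Apply Fact 4 to the pieces of Lemma 2, and suppose that it returns a faulty piece. A piece of the first kind has larger rank.

A faulty $r$-minimal string has the form $u\sigma$ with $u$ nonempty, so $\operatorname{rk}(u)>r$. Since $\sigma$ is correct, Fact 4 gives an extension or a witness for $u$.

For a piece $pzq$ of the third kind, query $H(p)$ and $H(q)$. If $p$ or $q$ is faulty, we are in the previous case. Otherwise $(p,z,q)$ is a frame. ∎

The next lemma shows that surrounding $pzq$ with blocks cannot hide its error without exposing an extension.

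**Lemma 4.** *After a successful trial, $O(\ell kS^3)$ membership queries yield an extension.*

*Proof.* A concatenation of at most $n$ blocks can be cut into at most $n(8^S+1)=R(S)^{O(1)}$ pieces, each of which is $p$, $q$ or a letter. All these pieces are correct. So if such a concatenation is faulty, Fact 4 gives an extension with $O(\ell kS^3)$ queries. This covers the case that $W$ is faulty.

Suppose instead that $W[z]=U\,pzq\,V$ is correct, where $U$ and $V$ are the concatenations of the blocks before and after position $t$. Compute $M$ on $U$, $V$, $z$, $pz$, $pzq$ and $Upzq$, using $6\ell^2$ queries. By the first paragraph, we may assume that $U$ and $V$ are correct. By Fact 2, it suffices to show that $M(uv)\ne M(u)M(v)$ for one of the pairs
$$(u,v)=(p,z),\quad(pz,q),\quad(U,pzq),\quad(Upzq,V).$$

Assume that equality holds for all four pairs, and put $E=M(z)-B_z$. Then
$$M(pzq)-B_{pzq}=B_pEB_q,\qquad M(W[z])-B_{W[z]}=B_UB_p\,E\,B_qB_V .$$
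The first matrix is nonzero because $pzq$ is faulty. Hence $P_pEQ_q\ne0$.

The matrices $P_pB_gQ_q$ for $g\in T$ are non-singular by Lemma 1, and $P_qQ_p$ is non-singular by (1). Multiplying out gives $B_UB_p=Q_pJP_p$ and $B_qB_V=Q_qJ'P_q$, where $J$ and $J'$ are products of these matrices. Therefore
$$M(W[z])-B_{W[z]}=Q_p\,J\,(P_pEQ_q)\,J'\,P_q\ne0,$$
since $Q_p$ has full column rank and $P_q$ has full row rank. This contradicts the correctness of $W[z]$. ∎

It remains to show that trials succeed often. By linearity, some member of $T$ can take the place of $z$. Inserting that member into a sufficiently long random string hardly changes the distribution.

**Lemma 5.** *If $S\ge s+\ell$, then*
$$\Pr\big[W[z]\text{ is correct}\big]\ge\frac12\qquad\text{or}\qquad\Pr[W\text{ is faulty}]\ge\frac1{4S^2}.$$

*Proof.* Let $C_\sigma=A_\sigma\oplus B_\sigma$, a matrix of order at most $S$. By (3),
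$$M(w)-B_w=KA_wLN^{-1}-B_w \tag{4}$$
is a linear function of $C_w$. So for fixed $g_1,\dots,g_n$ and $t$, the matrix $M(W[g])-B_{W[g]}$ is a linear function of $C_g$.

By Lemma 1, $C_z$ is a linear combination of the matrices $C_g$ for $g$ in some set $T^*\subseteq T$ of size at most $S^2$. This set does not depend on the random choices. Whenever $W[z]$ is faulty, $W[g]$ is therefore faulty for some $g\in T^*$. If the first alternative of the lemma fails, some fixed $g\in T^*$ satisfies
$$\Pr\big[W[g]\text{ is faulty}\big]\ge\frac1{2S^2}.$$

Consider the sequence $(g_1,\dots,g_n)$ after $g_t$ has been replaced by $g$. Its density with respect to the uniform distribution on $T^n$ is
$$\rho(g_1,\dots,g_n)=\frac{|T|}{n}\cdot|\{i:g_i=g\}| .$$
Under the uniform distribution, $\rho$ has mean $1$ and variance at most $|T|/n\le1/(4S^4)$. So the total variation distance between $W[g]$ and $W$ is at most
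$$\tfrac12\,\mathbf E|\rho-1|\le\tfrac12\sqrt{\operatorname{Var}\rho}\le\frac1{4S^2}.$$
The second alternative follows. ∎

### 3.3 The Complexity of the Algorithm

*Proof of Theorem 1.* Every counterexample leads to an extension, at the latest in Step 3(a). By Fact 2 there are at most $s$ counterexamples, so the algorithm stops with $h\equiv f$ after at most $s+1$ equivalence queries. Building all the hypotheses takes $O(ks^2)$ membership queries.

Consider one stage. Steps 1 and 2 take $O(k\ell^4)$ queries. Since $\ell\le S$, the round of Step 3 with parameter $S$ takes $O(\ell kS^3)$ queries in both cases (a) and (b).

Let $S_0<4s$ be the least power of two that is at least $s+\ell$. The rounds with $S\le S_0$ take $O(ks^4)$ queries in total. By Lemma 5, a round with $S\ge S_0$ fails to end the stage with probability at most
$$\Big(1-\frac1{4S^2}\Big)^{20S^2}\le e^{-5}.$$
Thus the round with $S=2^jS_0$, which costs $O(8^jks^4)$, is reached with probability at most $e^{-5j}$. Since $8e^{-5}<1$, the expected cost of the stage is $O(ks^4)$, whatever happened in earlier stages. Summing over the stages gives $O(ks^5)$.

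Step 2 runs only when $R(\ell)<m$, and Step 3(b) only when $R(S)<m$. Together they therefore ask $O(\ell\log m)$ queries per stage. This gives the bound that holds on every run.

For the same reason, the time to compute $T$ and the lengths of the trial strings are polynomial in $m$. Each stage increases the maximum length of the $x_i$ and $y_j$ by at most $m^{O(1)}$. Hence the running time is polynomial. ∎

The theorem also lets us shorten a string on which $f$ is nonzero, without any equivalence queries.

**Corollary 1.** *Let $f$ be an MA of size $s$. Given any string $w$ with $f(w)\ne0$, an expected $O(|\Sigma|s^5)$ membership queries yield a string $u$ with $|u|<s$ and $f(u)\ne0$.*

*Proof.* Run the learner and answer its equivalence queries as follows. If $h(w)\ne f(w)$, return $w$. Otherwise $h\not\equiv0$, and Fact 1 gives a string $u$ with $|u|<s$ and $h(u)\ne0$. Query $f(u)$. If it is nonzero, output $u$; otherwise return $u$ as a counterexample. At most $s$ counterexamples can be returned. ∎

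## 4 Polynomial Deterministic Query Complexity

This section removes the random choices.

**Theorem 2.** *Over any field, an MA of size $s$ is learnable in deterministic polynomial time from at most $s+1$ equivalence queries and $O(|\Sigma|^3s^{12})$ membership queries.*

We replace $W$ and $W[z]$ by short lists of strings. The lists are built by alternately concatenating and thinning, in the spirit of [8, 13].

Fix a frame and $S$, and regard $p,z,q$ as three new letters. Over this enlarged alphabet, $W$ and $W[z]$ have length at most $\Delta=n(8^S+1)$.

A *test* consists of an $S\times S$ matrix $C_a$ for each of the $k+3$ letters and a linear form $\varphi$ on $S\times S$ matrices, all over the algebraic closure $\overline{\mathcal F}$. It *accepts* $w$ if $\varphi(C_w)\ne0$. A test has $v=(k+4)S^2$ parameters. Two random strings are *$\delta$-close* if, for every test, their acceptance probabilities differ by at most $\delta$. We identify a list, in which repetitions are allowed, with a uniformly random member of it.

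**Lemma 6.** *Given a list of $t$ strings of length at most $\Delta$ and a rational $0<\delta<1$, one can select from it a $\delta$-close list of size $O(v\log(t\Delta)/\delta^2)$, deterministically and in time $(t\Delta/\delta)^{O(v^2)}$.*

*Proof.* We use two known results.

- Polynomials in $v$ variables whose degrees sum to $d$ have at most $\binom{v+d}{v}$ zero-patterns over any field [17].
- Polynomials of degree at most $d$ in $v'$ variables, where $d\geq3$ and $v'\ge2$, have no common zero over $\overline{\mathcal F}$ if and only if $1$ is a combination of them with polynomial coefficients of degree at most $d^{v'}$ [10].

Each $\varphi(C_w)$ is an integer polynomial of degree at most $\Delta+1$ in the parameters of the test. So the tests produce $Z\le(t(\Delta+1)+1)^v$ acceptance patterns on the list.

We enumerate these patterns by adding one string at a time and discarding the patterns that do not occur. A pattern asks that some polynomials vanish and that the product $F$ of the others does not. With a new variable $y$, the latter condition becomes $1-yF=0$. By the second result, a linear system of size $(t\Delta)^{O(v^2)}$ decides whether the pattern occurs.

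Now draw $\lceil\ln(4Z)/(2\delta^2)\rceil$ members of the list independently. By Hoeffding's inequality, the expected number of patterns whose accepted fraction changes by more than $\delta$ is at most $1/2$. Conditioned on the first few draws, this expectation is a computable sum of binomial tails. We fix the draws one at a time without increasing it. At the end it is an integer less than one, and so it is zero. ∎

*Proof of Theorem 2.* Let $W_j$ be a concatenation of $2^j$ independent random blocks. Let $W'_j$ be the same string with the block at a uniformly random position replaced by $pzq$. For $j=\log n$ these are $W$ and $W[z]$. With independent factors, $W_{j+1}$ is distributed as $W_jW_j$, and $W'_{j+1}$ is an equal mixture of $W'_jW_j$ and $W_jW'_j$.

Let $\mathcal L_0$ be the list of blocks and let $\mathcal L'_0=(pzq)$. Apply Lemma 6 with $\delta=1/(16S^2n)$ to obtain $\mathcal L_{j+1}$ from the list $\mathcal L_j\mathcal L_j$ of all pairwise concatenations. In the same way, obtain $\mathcal L'_{j+1}$ from the list $\mathcal L'_j\mathcal L_j$ followed by $\mathcal L_j\mathcal L'_j$.

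If one of $u,u'$ is fixed, then $\varphi(C_uC_{u'})$ defines a test on the other. So errors add under concatenation. By induction, $\mathcal L_j$ and $\mathcal L'_j$ are $(2^j-1)\delta$-close to $W_j$ and $W'_j$.

At $j=\log n$, apply Lemma 6 once more with error $1/(16S^2)$. The resulting lists $\mathcal L$ and $\mathcal L'$ are $1/(8S^2)$-close to $W$ and $W[z]$. The numbers $v$, $\Delta$ and $1/\delta$ are $R(S)^{O(1)}$, and hence so are the sizes of all intermediate lists. The final lists therefore have size
$$O(vS^4\log R(S))=O(k^2S^9),$$
and they are computed in time $R(S)^{O(v^2)}=2^{O(k^3S^7)}$.

Suppose that $S\ge s+\ell$. Take $C_a=A_a\oplus B_a$, padded to order $S$, for each letter $a$ of the enlarged alphabet. By (4), a string $w$ is faulty exactly when one of $\ell^2$ linear forms is nonzero on $C_w$. Only finitely many strings have length at most $\Delta$, and $\overline{\mathcal F}$ is infinite. So some linear combination of these forms defines a test that accepts exactly the faulty ones among them. By Lemma 5, either $\mathcal L$ contains a faulty string or $\mathcal L'$ contains a correct one. The proof of Lemma 4 turns that string into an extension.

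We now modify Step 3. Case (a) applies when $|w|\le2^{k^3S^7}$. In case (b), the learner checks all strings of $\mathcal L$ and $\mathcal L'$ instead of making trials. The new threshold keeps the running time polynomial. Each stage ends with $S<4s$, and a round costs $O(\ell k^3S^7+\ell^2k^2S^9)$ queries. The total is $O(k^3s^{12})$. ∎

## 5 Exponential Membership Query Length

Over a finite field, the halving algorithm needs $O(ks^2\log|\mathcal F|)$ equivalence queries and no membership queries. In characteristic zero, long membership queries cannot be avoided.

**Theorem 3.** *Let $\mathcal F$ have characteristic zero, let $|\Sigma|\ge5$, and let $s=2b+2$ with $b\ge1$. Suppose that a randomized algorithm learns every MA of size $s$ with probability at least $2/3$. Suppose also that, whichever counterexamples it receives, it asks at most $t$ equivalence queries, with arbitrary hypotheses, and membership queries of total length at most $\lambda$. Then $\lambda>2^{b-1}$, however large $t$ is.*

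*Proof.* We use the letters $0,1,+,-,\times$. For $\pi\in\{0,1\}^b$, let $c_\pi(w)$ count the occurrences of $\pi$ as a substring of $w$. This is an MA of size $b+1$, given by a path labelled $\pi$ with loops for all letters at both ends.

For an integer $\theta$, let $v_\theta(w)$ be the final value of a register that starts at $0$. The letters $+$ and $-$ add and subtract $1$, the letter $\times$ multiplies by $\theta$, and the other letters do nothing. This is an MA of size $2$. The target is $f=c_\pi v_\theta$, which has size $s$.

Let $D=10(t+1)$. Choose $\pi$ and $\theta\in\{0,\dots,D^{t+1}-1\}$ independently and uniformly. Let $\theta_1,\dots,\theta_{t+1}$ be the digits of $\theta$ in base $D$. By interpolation, there are an integer $a\ne0$ and integer polynomials $F_j$ such that $F_j(\theta)=a\theta_j$ for all these $\theta$. Horner's rule gives strings $u_j$ over $\{+,-,\times\}$ with $v_\theta(u_j)=F_j(\theta)$.

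Let $z_j$ consist of a binary de Bruijn string, which contains every member of $\{0,1\}^b$ exactly once, followed by $u_j$. Then $f(z_j)=a\theta_j$ for every $\pi$. The teacher answers the $j$th equivalence query with $z_j$ whenever this is a counterexample.

Consider a simulated run in which every membership query is answered by $0$ and the $j$th equivalence query is answered by $(z_j,a\theta_j)$. Stop this run if it is about to exceed $t$ or $\lambda$, and count its output as one more hypothesis.

The simulated run does not depend on $\pi$. So $\pi$ occurs in one of its membership queries with probability at most $\lambda/2^b$. Its $j$th hypothesis does not depend on $\theta_j$. So the probability that, for some $j$, the $j$th hypothesis is right on $z_j$ is at most $(t+1)/D=1/10$.

If neither event occurs, the simulated run is the real run and its output is wrong. Hence $2/3\le\lambda/2^b+1/10$, which gives $\lambda>2^{b-1}$. ∎

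In particular, taking $b=1$ and $\lambda=0$ shows that MA of size $4$ over the rationals have no finite mistake bound.
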